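# Circuit Imbalance Determines the Cost of Corruption in Offline Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which feature sets allow a zero-sum linear Markov game to be solved from $\epsilon$-corrupted offline data with error linear in $\epsilon$. The only coverage assumption is Low Relative Uncertainty, with constant $c_1$, on the clean data. The answer is given by the circuit imbalance $\kappa$ of the feature set, a condition number from linear programming. For every finite feature set with a terminal feature adjoined, the minimax error is $\Theta(H^2\kappa\epsilon/c_1)$ for small $\epsilon$, with absolute constants. For every infinite feature set, the error is not $o(\sqrt\epsilon)$. An efficient algorithm attains the linear rate up to a factor of the dimension, without knowing $\kappa$. A lower bound on feature norms, the condition proposed by Nika et al. (2024), does not suffice even in dimension two.

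## 1 INTRODUCTION

Offline multi-agent reinforcement learning (RL) computes equilibria from logged play, so its output is only as reliable as the log. Nika et al. (2024) studied zero-sum linear Markov games in which an adversary rewrites an $\epsilon$-fraction of the data. Their hardest setting assumes only *Low Relative Uncertainty* (LRU): before corruption, the data cover an equilibrium and its unilateral deviations.

Under partial coverage of this kind, the general guarantees scale as $\sqrt\epsilon$, while uniform coverage gives linear or nearly linear rates (Zhang et al., 2022; Nika et al., 2024, 2026). Theorem 5 of Nika et al. (2024) suggests another route to the linear rate. It keeps the coverage assumption and restricts the feature vectors, requiring their norms to be bounded below. This is attractive because a learner knows its features but cannot verify coverage of an unknown equilibrium. It leads to the following question:

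*Exactly which feature sets make the corruption error linear in $\epsilon$ under LRU coverage, and with what slope?*

The relevant quantity is the largest coefficient $\kappa$ that occurs when a feature vector is expanded in a basis of feature vectors. Our contributions are as follows (see also Table 1).

I. **Lower and upper bounds for every feature set.** We determine the minimax corruption error at all corruption levels, up to a factor $O(H)$, in terms of a geometric quantity $\omega$.

II. **The slope.** For finite feature sets and small $\epsilon$, we show that $\omega$ is within a factor of two of $\kappa\epsilon/c_1$. With a terminal feature, the dependence on $H$ is also tight.

III. **An efficient algorithm.** We give a variant of Pessimistic Minimax Value Iteration (PMVI) with corruption error $O(H^2d\kappa\epsilon/c_1)$.

IV. **Consequences.** The linear rate holds if and only if the feature set is finite. Its slope is then at least proportional to the number of distinct features divided by $d^4$. We also give a counterexample to Theorem 5 of Nika et al. (2024).

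| Feature set | Learner | Corruption error | Result |
|---|---|---|---|
| Any | SCRAM-PMVI | $O(H^2d\sqrt{\epsilon/c_1})$ | Nika et al. (2024) |
| Any | Minimax | $\Omega(H\omega)$ and $O(H^2\omega)$ | Theorems 1, 2 |
| Finite, with terminal feature | Minimax | $\Theta(H^2\kappa\epsilon/c_1)$ for small $\epsilon$ | Corollary 1 |
| Any | Algorithm 1 | $O(H^2\min\{d\kappa\epsilon/c_1,\sqrt{d\epsilon/c_1}\})$ | Theorem 4 |
| Infinite | Minimax | not $o(\sqrt\epsilon)$ | Proposition 1 |

*Table 1: Error remaining as the sample size grows, under LRU coverage of the clean data.*

## 2 PRELIMINARIES

**Notation.** A *feature set* is a compact set $\mathcal F\subset\mathbb R^d$, $d\ge2$, that spans $\mathbb R^d$ and lies in a hyperplane $\{x:u^\top x=1\}$. The features of any linear Markov game lie in such a hyperplane because transition probabilities sum to one. In particular, constant functions on $\mathcal F$ are linear.

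We identify a linear function $f(x)=x^\top v$ with $v$, and write $\|f\|_{\mathcal F}=\|v\|_{\mathcal F}=\max_{x\in\mathcal F}|f(x)|$. We also write $\|v\|_G=\sqrt{v^\top Gv}$, $\Sigma_p=\mathbb E_{x\sim p}[xx^\top]$, and $\delta_x$ for a point mass. The letter $C$ denotes a sufficiently large absolute constant.

### 2.1 Linear Markov Games over a Feature Set

A *game over $\mathcal F$* has horizon $H$, finitely many states and actions, and a known feature map $\phi(s,a,b)\in\mathcal F$. There are $S$ states. The max player has $A$ actions and the min player has $B$.

At step $h$, a triple with feature $x$ yields a reward in $[0,1]$ with mean $x^\top\theta_h$, and a next state with law $x^\top\mu_h(\cdot)$. The unknown parameters give a mean in $[0,1]$ and a probability distribution for every $x\in\mathcal F$. The Bellman operator is
$$(\mathbb B_hV)(x)=x^\top\theta_h+\sum_s x^\top\mu_h(s)V(s).$$

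Our results are invariant under linear changes of coordinates. By the theorem of Kiefer and Wolfowitz (1960), there are coordinates in which $\|x\|_2\le1$ on $\mathcal F$ and $\|v\|_2\le\sqrt d\|v\|_{\mathcal F}$ for all $v$. This gives the normalization of Nika et al. (2024).

We write $\mathcal F^+=(\mathcal F\times\{0\})\cup\{e_\bot\}$, where $e_\bot=(0,\dots,0,1)$. This *terminal feature* allows a game to have an absorbing state.

### 2.2 Equilibria and the Suboptimality Gap

Strategies are Markov, and $V_h^{\pi,\nu}(s)$ is the expected total reward from step $h$. The suboptimality gap is
$$\mathrm{SubOpt}(\pi,\nu,s)=\sup_{\pi'}V_1^{\pi',\nu}(s)-\inf_{\nu'}V_1^{\pi,\nu'}(s).$$
A Nash equilibrium $(\pi^*,\nu^*)$ is a saddle point from every state and step. Its value is $V^*_h$. A *unilateral deviation* is a pair $(\pi,\nu)$ with $\pi=\pi^*$ or $\nu=\nu^*$.

### 2.3 Data, Corruption and Coverage

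The clean dataset $\widetilde D$ has $K$ tuples $(s,a,b,r,s')$ at each step. It is *compliant*: given a tuple's triple $(s,a,b)$ and the earlier tuples of that step, $(r,s')$ is distributed as in the game.

**Assumption 1 (Contamination).** After inspecting $\widetilde D$, an adversary replaces at most $\epsilon K$ tuples of each step arbitrarily. The learner receives the result $D$ and clips its rewards to $[0,1]$.

Let $\widetilde G_h$ and $G_h$ be the sums of $xx^\top$ over the features of the step-$h$ tuples of $\widetilde D$ and $D$, respectively.

**Assumption 2 (LRU; Zhong et al., 2022).** For some equilibrium, every unilateral deviation satisfies
$$\widetilde G_h\succeq c_1K\,\mathbb E_{\pi,\nu}[\phi_h\phi_h^\top\mid s_1=s]\qquad\text{for all }h,s,$$
where $\phi_h=\phi(s_h,a_h,b_h)$.

### 2.4 Circuit Imbalance

For a basis $X\subset\mathcal F$, let $\kappa_X\ge1$ be the largest absolute coordinate of any element of $\mathcal F$ in that basis.

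**Definition 1.** The *circuit imbalance* of $\mathcal F$ is $\kappa=\kappa(\mathcal F)=\sup_X\kappa_X$.

For finite sets this is the standard measure (Dadush et al., 2020; Ekbatani et al., 2022, Proposition 3.1). It equals $1$ for the columns of a totally unimodular matrix. Every basis in $\mathcal F^+$ contains $e_\bot$, so $\kappa(\mathcal F^+)=\kappa(\mathcal F)$.

A nonzero linear function $g$ is *elementary* if its zeros in $\mathcal F$ span its kernel. The elementary functions with $g(x)=1$ are exactly the $x$-coordinate functions of bases containing $x$. Therefore
$$\kappa=\sup\mathcal R,\qquad \mathcal R=\big\{\|g\|_{\mathcal F}/|g(x)|:\ g\text{ elementary},\ x\in\mathcal F,\ g(x)\ne0\big\}.\tag{1}$$

## 3 PROBLEM FORMULATION

We fix the feature set and take the worst case over all games, including their feature maps. This is the appropriate benchmark for a condition that refers only to the feature vectors.

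**Definition 2.** A number $\alpha$ is *achievable* if some learner, knowing $\mathcal F,\phi,H,c_1,\epsilon$, has the following property. For every game over $\mathcal F$, all sufficiently large $K$, every compliant data process and every adversary,
$$\mathbb P\big(\text{Assumption 2 holds and }\max_s\mathrm{SubOpt}(\widehat\pi,\widehat\nu,s)>\alpha\big)\le1/4.$$
The *minimax corruption error* $\mathrm{Err}_{\mathcal F}=\mathrm{Err}_{\mathcal F}(H,c_1,\epsilon)$ is the infimum of the achievable $\alpha$.

The adversary can conceal a change of parameters that is small in $L_1$ on the data. Coverage, however, compares $L_2$ norms. The next definition measures the effect of this mismatch.

**Definition 3.** Let $p,\rho$ be finitely supported distributions on $\mathcal F$, and let $f$ be linear. The triple $(p,\rho,f)$ is *admissible* for $(c,\epsilon)$ if
$$c\Sigma_p\preceq\Sigma_\rho,\qquad\|f\|_{\mathcal F}\le1,\qquad\mathbb E_\rho|f|\le\epsilon.$$
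The *modulus* $\omega_{\mathcal F}(c,\epsilon)$ is the supremum of $\mathbb E_pf$ over admissible triples.

The modulus is nondecreasing in $\epsilon$. Rescaling $f$ gives $\omega_{\mathcal F}(c,\lambda\epsilon)\le\lambda\,\omega_{\mathcal F}(c,\epsilon)$ for $\lambda\ge1$.

## 4 RESULTS ON THE MINIMAX ERROR

### 4.1 Lower and Upper Bounds

We begin with a lower bound that holds for each feature set separately. All proofs are in the Appendix.

**Theorem 1.** Let $c_1\le1/6$ and $0<\epsilon\le1/2$.

(a) $\mathrm{Err}_{\mathcal F}\ge H\,\omega_{\mathcal F}(c_1,\epsilon)/256$, even if only rewards are corrupted.

(b) If $H\ge2$ and $H\epsilon\le1/2$, then $\mathrm{Err}_{\mathcal F^+}\ge H\,\omega_{\mathcal F}(c_1,H\epsilon)/4096$.

The construction must work with whatever vectors $\mathcal F$ contains, and it uses the second player twice. The players jointly generate a lottery over features that neither can bias alone. The data are collected at action pairs that only a joint deviation reaches.

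**Theorem 2.** Let $N$ be the number of distinct values of $\phi$, and let $\eta=\sqrt{(S+N+\log(H/\delta))/(2K)}$. There is a learner such that, with probability at least $1-\delta$, Assumption 2 implies
$$\max_s\mathrm{SubOpt}(\widehat\pi,\widehat\nu,s)\le2H^2\,\omega_{\mathcal F}(c_1,4\epsilon+2\eta).$$
In particular, $\mathrm{Err}_{\mathcal F}\le10H^2\,\omega_{\mathcal F}(c_1,\epsilon)$ for $\epsilon>0$.

We do not claim that this learner is efficient, and its sampling term depends on $S$. Section 5 addresses both points.

### 4.2 The Modulus and the Circuit Imbalance

**Theorem 3.** Let $c\le1/2$, $\epsilon>0$ and $t=\epsilon/c$.

(a) $\omega_{\mathcal F}(c,\epsilon)\le\min\{\sqrt t,\kappa t\}$.

(b) Let $X\subset\mathcal F$ be a basis. If $\epsilon\le2\min\{c,1/(8d^2)\}/\kappa_X^2$, then $\omega_{\mathcal F}(c,\epsilon)\ge\kappa_Xt/2$.

(c) Let $\mathcal F$ be finite and put $\psi(t)=\max_{k\in\mathcal R}\min\{kt,1/k\}$. Then $\omega_{\mathcal F}(c,\epsilon)\le(d+1)\psi(t)$. There is also $c_{\mathcal F}>0$ such that $\omega_{\mathcal F}(c,\epsilon)\ge\psi(t)/2$ for all $c\le c_{\mathcal F}$ and all $\epsilon$.

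Part (c) describes the error curve beyond the linear regime. Each ratio $k\in\mathcal R$ contributes a ramp of slope $k$, which meets $\sqrt t$ at $t=k^{-2}$ and then stays flat. Combining Theorems 1 and 2 with parts (a) and (b) answers our question for finite feature sets.

**Corollary 1.** Let $\mathcal F$ be finite, $c_1\le1/6$ and $\epsilon_0=2\min\{c_1,1/(8d^2)\}/\kappa^2$. For $0<\epsilon\le\epsilon_0$,
$$\frac{H\kappa\epsilon}{512\,c_1}\le\mathrm{Err}_{\mathcal F}\le\frac{10H^2\kappa\epsilon}{c_1}.$$
For $H\ge2$ and $0<\epsilon\le\epsilon_0/H$,
$$\frac{H^2\kappa\epsilon}{8192\,c_1}\le\mathrm{Err}_{\mathcal F^+}\le\frac{10H^2\kappa\epsilon}{c_1}.$$
The upper bounds hold for every $\epsilon>0$.

## 5 RESULTS FOR AN EFFICIENT ALGORITHM

Circuit imbalance also limits how much one tuple can influence a least-squares prediction.

**Lemma 1.** Let $\mathcal F$ be finite and let $G=\sum_\tau x_\tau x_\tau^\top$ with $x_\tau\in\mathcal F$. For every $x\in\mathcal F$ in the range of $G$, there is $v$ with
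$$Gv=x,\qquad\|v\|_{\mathcal F}\le\kappa\,x^\top G^\dagger x,$$
where $G^\dagger$ is the pseudoinverse.

We use this by running PMVI (Zhong et al., 2022) with confidence sets built from the normal equations. First choose a basis $X$ with $\kappa_X\le2$ and use it as the coordinate system. Such a basis always exists, and for finite $\mathcal F$ it can be found in polynomial time (Awerbuch and Kleinberg, 2008). Now $\mathcal F\subset[-2,2]^d$ and $\|v\|_\infty\le\|v\|_{\mathcal F}$.

Obtain $\widehat G_h$ by rounding the entries of $G_h$ to the nearest multiples of $d^{-2}$ and adding $I/(2d)$. Obtain $\widehat b_h(V)$ by summing $x\,(r+V(s'))$ over the observed step-$h$ tuples and rounding to the nearest multiples of $1/d$. Put
$$\beta=Cd\sqrt{\log(2dKH/\delta)},\qquad n=2\epsilon K+1+\beta^2.$$
Let $W_h(V)$ be the set of $w$ such that $0\le x^\top w\le H-h+1$ on $\mathcal F$ and
$$\widehat b_h(V)-\widehat G_hw\in H\beta\,\widehat G_h^{1/2}\,\mathcal U+4nH\,\mathrm{conv}(\mathcal F\cup-\mathcal F),\tag{2}$$
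where $\mathcal U$ is the Euclidean unit ball. If this set is empty, replace it by $\{0\}$.

**Algorithm 1 (PMVI with robust normal equations).** Set $\underline V_{H+1}=\overline V_{H+1}=0$. For $h=H,\dots,1$:

1. Set $\underline Q_h=\min_{w\in W_h(\underline V_{h+1})}\phi^\top w$ and $\overline Q_h=\max_{w\in W_h(\overline V_{h+1})}\phi^\top w$, pointwise.
2. Let $\underline V_h(s)$ and $\overline V_h(s)$ be the values of the matrix games $\underline Q_h(s,\cdot,\cdot)$ and $\overline Q_h(s,\cdot,\cdot)$.
3. Let $\widehat\pi_h(s)$ be an optimal max strategy in the first game, and $\widehat\nu_h(s)$ an optimal min strategy in the second.

For finite $\mathcal F$, training solves $O(HKAB)$ second-order cone programs of size $\mathrm{poly}(d,|\mathcal F|)$ and $O(HK)$ matrix games. It needs neither $\kappa$ nor $c_1$.

**Theorem 4.** With probability at least $1-\delta$, Assumption 2 implies that Algorithm 1 satisfies
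$$\max_s\mathrm{SubOpt}(\widehat\pi,\widehat\nu,s)\le CH^2\left(\min\Big\{\frac{d\kappa\epsilon}{c_1},\sqrt{\frac{d\epsilon}{c_1}}\Big\}+\sqrt{\frac{d^3\log(2dKH/\delta)}{c_1K}}\right).$$

**Remark 1.** The sampling term involves neither $S$ nor $\kappa$. It is a factor $\sqrt d$ larger than the one Nika et al. (2024) state using sample splitting. We use uniform concentration because an adversary who sees all the data can make the batches dependent.

## 6 DISCUSSION ON FEATURE ASSUMPTIONS

No feature set has an optimal exponent strictly between $1/2$ and $1$.

**Proposition 1.** Fix $H$ and $c_1\le1/6$, and let $\epsilon\to0$.

(a) If $\mathcal F$ is finite, then $\mathrm{Err}_{\mathcal F}=\Theta(\epsilon)$. If also $d\ge4$, then $\liminf\mathrm{Err}_{\mathcal F}/\epsilon\ge H|\mathcal F|/(512\pi d^4c_1)$.

(b) If $\mathcal F$ is infinite, then $\limsup\mathrm{Err}_{\mathcal F}/\sqrt\epsilon>0$.

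(c) If $\mathcal F$ contains a connected set with more than one point, then $\mathrm{Err}_{\mathcal F}=\Theta(\sqrt\epsilon)$.

Thus any guarantee that is linear in $\epsilon$ must grow with the number of distinct features. Their norms cannot serve as a substitute.

**Proposition 2.** For $k\ge2$, let $\mathcal F=\{(1,0),(1-1/k,1/k),(0,1)\}$, $c_1=1/32$ and $\epsilon=1/(16k^2)$. Let $K\ge C\log(2H)/\epsilon$. For every learner there are a game over $\mathcal F$, a product behavior policy and an adversary such that, with probability at least $3/8$, Assumption 2 holds and $\mathrm{SubOpt}\ge H\sqrt\epsilon/64$.

**Remark 2.** These features have norms in $[1/\sqrt2,1]$. With $K=\epsilon^{-2}$, Theorem 5 of Nika et al. (2024) would give $\widetilde O(H^2\epsilon)$, so that theorem fails as $k\to\infty$. The trace lemma in their Appendix B uses a lower bound on the inverse clean covariance where an upper bound is needed. Their clean-covariate Theorem 3 is analyzed for randomly located corruptions, a weaker model that we do not treat.

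Even features with entries in $\{0,1\}$ show both behaviors.

**Proposition 3.** Regard each feature set below as a subset of its span.

(a) Any set of features $(e_i,e_j)$, encoding two categorical attributes, has $\kappa=1$. Hence $\mathrm{Err}_{\mathcal F}\le10H^2\epsilon/c_1$.

(b) For $\mathcal F=\{(e_i,e_j,e_l):0\le i,j,l\le M\}$, $c_1\le1/200$ and $4^{-M}<\epsilon/c_1\le1$, we have $\mathrm{Err}_{\mathcal F}\ge H\sqrt{\epsilon/c_1}/1024$.

Part (a) covers $\phi(s,a,b)=(e_{s,a},e_{s,b})$, the games with additive rewards and transitions (Raghavan et al., 1985). With a third attribute, the square-root rate persists down to corruption levels exponentially small in $d$.

## 7 RELATED WORK

**Corruption in offline RL.** Zhang et al. (2022) prove a tabular lower bound $\Omega(Hd\epsilon)$ and a $\sqrt\epsilon$ upper bound under partial coverage. Nika et al. (2024) extend both to zero-sum games. Nika et al. (2026) obtain $\sqrt\epsilon$ for preference data under unilateral coverage. Ye et al. (2023) obtain linear dependence under a reweighted coverage coefficient or a well-explored dataset. To our knowledge, the error attainable for a given feature set under LRU had not been determined.

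**Robust statistics.** Describing robustness by a modulus, and attaining it with a minimum-distance method, goes back to Donoho and Liu (1988). Chen et al. (2022) show that adversarial corruption locations force squared error $\Omega(\epsilon)$ in worst-case linear regression. Proposition 2 reflects the same obstruction, and Theorem 3 identifies the feature sets and scales at which it arises.

**Circuit imbalance.** We use the conformal decomposition of Rockafellar (1969) and the column bound of Dadush et al. (2025). Kroeker and Lund (2026) give further column bounds. Lemma 1 is related to the Dikin–Stewart–Todd bounds for weighted least squares, surveyed by Ekbatani et al. (2022). For graphs, the linear bound in Theorem 3(a) reduces to the familiar fact that spectral domination implies cut domination.

**Learning in Markov games.** The pessimism argument in Theorem 4 is due to Zhong et al. (2022). Minimizing an upper bound on the equilibrium gap, as in Theorem 2, follows Cui and Du (2022) and Zhang et al. (2023). Theorem 1 combines a two-instance coupling, as in Zhang et al. (2022), with a jointly controlled lottery (Aumann and Maschler, 1995).

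## 8 CONCLUSION

Under LRU coverage, the corruption error is linear in $\epsilon$ exactly for finite feature sets, and circuit imbalance determines its slope. We leave three questions open: i) the exact power of $H$ outside the second regime of Corollary 1; ii) which feature sets admit efficient learners without the factor $d$ in Theorem 4; and iii) the error when the entire feature map is fixed, for which our upper bounds apply but our lower bounds need not.

# Appendix

## A Proofs of Section 4

### A.1 Proof of Theorem 1

We prove both parts together. Put $\epsilon'=\epsilon$ in part (a) and $\epsilon'=H\epsilon$ in part (b). Write $\omega=\omega_{\mathcal F}(c_1,\epsilon')$.

**Step 1: An admissible triple with a zero.** Some linear function has minimum $0$ and maximum $1$ on $\mathcal F$. Let $p$ and $\rho$ put masses $2\epsilon'$ and $\epsilon'$, respectively, on a maximizer, and the rest on a minimizer. This triple is admissible, so $\omega\ge2\epsilon'$.

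Now take an admissible $(p,\rho,f_0)$ with $\mathbb E_pf_0\ge0.9\,\omega$. Some $z\in\operatorname{supp}\rho$ has $|f_0(z)|\le\epsilon'\le\omega/2$. Put $f=(f_0-f_0(z))/2$. Then $(p,\rho,f)$ is admissible, $f(z)=0$, and $\mathbb E_pf\ge\omega/5$.

Round the weights of $p/6$ down to multiples of $1/m$, and put the remaining mass on $z$. The result $p'$ is the uniform law on a list $(x_i)_{i\in\mathbb Z_m}$. For large $m$,
$$p'\le p/6+\delta_z,\qquad\Delta:=\mathbb E_{p'}f\ge\omega/32.$$

**Step 2: The feature map.** Let $o=z$ in part (a). In part (b), let $o=e_\bot$ and extend $f$ by $f(e_\bot)=0$. Put $\rho'=(\rho+\delta_z+\delta_o)/3$ and $Y=\operatorname{supp}\rho'$.

The max player's actions are $\mathbb Z_m\sqcup\{\mathrm{safe},\mathrm{probe}\}$, and the min player's are $\mathbb Z_m\sqcup Y$. At a state $s^\circ$, the features are:

| | $b\in\mathbb Z_m$ | $y\in Y$ |
|---|---|---|
| $a\in\mathbb Z_m$ | $x_{a+b}$ | $x_a$ |
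| safe | $z$ | $z$ |
| probe | $z$ | $y$ |

In part (a), this is the only state. Part (b) has a second state $s_\bot$, where $(\mathrm{probe},y)$ has feature $y$ and every other pair has feature $e_\bot$.

**Step 3: Two games.** For $\sigma=\pm1$, define $\mathcal G_\sigma$ as follows.

- In part (a), feature $x$ gives a Bernoulli reward with mean $1/2+\sigma f(x)/4$.
- In part (b), feature $x\in\mathcal F$ gives reward $1$. It leads to $s_\bot$ with probability $(1-\sigma f(x))/(4H)$, and otherwise to $s^\circ$. Feature $e_\bot$ gives reward $0$ and leads to $s_\bot$.

These means and probabilities are valid linear functions on $\mathcal F$ and $\mathcal F^+$, respectively.

Let $\nu^*$ be uniform on $\mathbb Z_m$. Let $\pi^*$ be uniform on $\mathbb Z_m$ in $\mathcal G_+$, and let it play safe in $\mathcal G_-$. At $s_\bot$, every unilateral deviation produces $e_\bot$, so the value there is zero.

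At $s^\circ$, the stage payoff of $x\in\mathcal F$, including the continuation value, is a nondecreasing affine function of $\sigma f(x)$. Against $\nu^*$, actions in $\mathbb Z_m$ produce the law $p'$, and the other two produce $\delta_z$. Against $\pi^*$, all columns produce the same law, which is the better of these two. Backward induction shows that $(\pi^*,\nu^*)$ is an equilibrium.

Under any unilateral deviation and from any initial state, the law of $\phi_h$ is a mixture of $p'$, $\delta_z$ and $\delta_o$. Hence
$$\mathbb E[\phi_h\phi_h^\top]\preceq\Sigma_p/6+zz^\top+oo^\top.\tag{3}$$

**Step 4: The data.** Collect $K$ independent trajectories from $s^\circ$. The max player always probes and the min player draws $y\sim\rho'$. In both games the features are independent with law $\rho'$, and we couple them to be equal.

Each step has one binary outcome, the reward in part (a) or the next state in part (b). Couple the outcomes maximally. They differ with probability $\mathbb E_{\rho'}|f|/2$ in part (a) and $\mathbb E_{\rho'}|f|/(2H)$ in part (b). Both are at most $\epsilon/6$. A step-$h$ tuple differs only if outcome $h$ or $h-1$ differs, which has probability at most $\epsilon/3$.

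Let $E$ be the event that, at every step, at most $\epsilon K$ tuples differ and each $y\in Y$ appears at least $K\rho'(y)/2$ times. Chernoff bounds give $\mathbb P(E)\ge3/4$ when
$$K\ge\frac{C\log(2H|Y|)}{\min\{\epsilon,\min_{y\in Y}\rho'(y)\}}.\tag{4}$$
On $E$,
$$\widetilde G_h\succeq\tfrac K6(\Sigma_\rho+zz^\top+oo^\top)\succeq c_1K(\Sigma_p/6+zz^\top+oo^\top).$$
By (3), Assumption 2 then holds in both games.

In $\mathcal G_+$ the adversary does nothing. In $\mathcal G_-$ it samples the coupled $\mathcal G_+$ dataset conditionally on its own, and substitutes it if the budget permits. On $E$ the learner has the same input in both games. Using the same internal randomness, it has the same output.

**Step 5: The gap.** Let $t_h=\widehat\pi_h(\mathbb Z_m\mid s^\circ)$. In each game,
$$\mathrm{SubOpt}(\widehat\pi,\widehat\nu,s^\circ)\ge V_1^*(s^\circ)-V_1^{\widehat\pi,\nu^*}(s^\circ).$$
The right side is the expected sum of the one-step losses of $\widehat\pi$ relative to $V^*$. At $s^\circ$, the learner chooses the worse law with probability $1-t_h$ in $\mathcal G_+$ and $t_h$ in $\mathcal G_-$.

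In part (a), this choice costs $\Delta/4$. The two gaps therefore sum to at least $H\Delta/4$.

In part (b), it costs $\Delta V^*_{h+1}(s^\circ)/(4H)$. Against $\nu^*$, each step leaves $s^\circ$ with probability at most $1/(2H)$. Hence $\mathbb P(s_h=s^\circ)\ge1/2$ and $V^*_{h+1}(s^\circ)\ge(H-h)/2$. The two gaps sum to at least
$$\sum_{h=1}^H\frac{\Delta(H-h)}{16H}=\frac{\Delta(H-1)}{32}\ge\frac{H\Delta}{64}.$$

In one of the two games, with probability at least $3/8$, the event $E$ holds and the gap is at least half of this bound. Substituting $\Delta\ge\omega/32$ proves both parts. ∎

### A.2 Proof of Theorem 2

Let $\mathcal G'$ be a candidate game over $\mathcal F$ with the given feature map and Bellman operators $\mathbb B'_h$. Define
$$L_h(\mathcal G',D)=\max_{V}\frac1{HK}\sum_x\Big|\sum_{\tau:x_\tau=x}\big(r_\tau+V(s'_\tau)-(\mathbb B'_hV)(x)\big)\Big|.$$
Here $V$ ranges over $[0,H-1]^S$, $x$ over the $N$ values of $\phi$, and $\tau$ over the step-$h$ tuples, whose features are $x_\tau$.

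The learner forms the set $\mathcal M$ of candidates with $L_h(\mathcal G',D)\le\eta+2\epsilon$ for all $h$. It returns a pair minimizing
$$\sup_{\mathcal G'\in\mathcal M}\max_s\mathrm{SubOpt}_{\mathcal G'}(\pi,\nu,s).$$
A minimizer exists by compactness and lower semicontinuity. If $\mathcal M$ is empty, the output is arbitrary.

**The true game $\mathcal G$ belongs to $\mathcal M$.** By convexity, the maximum over $V$ is attained at a vertex of the cube. Fixing a vertex and one sign for each $x$ turns the sum for $(\mathcal G,\widetilde D)$ into a martingale. Conditionally on its triple and the past, each increment has mean zero and lies in an interval of length $H$. The Azuma–Hoeffding inequality gives
$$\mathbb P\big(\max_hL_h(\mathcal G,\widetilde D)>\eta\big)\le H2^{S+N}e^{-2K\eta^2}\le\delta.$$
Work on the complementary event. Replacing one tuple changes $L_h$ by at most $2/K$. Thus $\mathcal G\in\mathcal M$, and every $\mathcal G'\in\mathcal M$ has $L_h(\mathcal G',\widetilde D)\le\eta+4\epsilon$.

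**All candidates nearly agree on unilateral deviations.** Fix $\mathcal G'\in\mathcal M$, $h$ and $V$, and put $f=(\mathbb B'_hV-\mathbb B_hV)/H$. Then $\|f\|_{\mathcal F}\le1$. Let $\rho$ be the empirical law of the clean step-$h$ features. The triangle inequality gives
$$\mathbb E_\rho|f|\le L_h(\mathcal G',\widetilde D)+L_h(\mathcal G,\widetilde D)\le4\epsilon+2\eta.$$
Let $p$ be the law of $\phi_h$ in $\mathcal G$ under a unilateral deviation $(\pi,\nu)$ from $s$. By Assumption 2, both $(p,\rho,\pm f)$ are admissible. Hence $|\mathbb E_pf|\le\omega:=\omega_{\mathcal F}(c_1,4\epsilon+2\eta)$.

Let $V'_h$ be the value of $(\pi,\nu)$ in $\mathcal G'$. Telescoping along a trajectory of $\mathcal G$ gives
$$|V'_1(s)-V_1^{\pi,\nu}(s)|=\Big|\sum_h\mathbb E_{\pi,\nu}\big[(\mathbb B'_hV'_{h+1}-\mathbb B_hV'_{h+1})(\phi_h)\big]\Big|\le H^2\omega.$$
So $(\pi^*,\nu^*)$ has gap at most $2H^2\omega$ in every game of $\mathcal M$, from every state. The returned pair does too, in particular in $\mathcal G$.

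For the last claim, take $\delta=1/4$ and $K$ so large that $\eta\le\epsilon/2$. Then use $\omega_{\mathcal F}(c_1,5\epsilon)\le5\omega_{\mathcal F}(c_1,\epsilon)$. ∎

### A.3 Proof of Theorem 3

For finite $\mathcal F$, the linear functions form a $d$-dimensional subspace of $\mathbb R^{\mathcal F}$. Its nonzero vectors of minimal support are the elementary functions. Conformal decomposition therefore takes the following form.

**Lemma 2 (Rockafellar, 1969; see Dadush et al., 2021, Lemma 2.3).** If $\mathcal F$ is finite, every linear $f$ is a sum of at most $d$ elementary functions $g_j$ such that $|f(x)|=\sum_j|g_j(x)|$ for all $x\in\mathcal F$.

**Lemma 3.** The imbalance $\kappa$ is finite if and only if $\mathcal F$ is finite.

*Proof.* A finite set has finitely many bases. An infinite $\mathcal F$ contains a sequence $x_i\to z$ with $x_i\ne z$. Distinct features are linearly independent because they lie in $\{u^\top x=1\}$. Extend $\{x_i,z\}$ to a basis in $\mathcal F$, and let $g_i$ be the $x_i$-coordinate function. Then $g_i(x_i-z)=1$, so $\|g_i\|_{\mathcal F}\to\infty$ by equivalence of norms. ∎

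The next lemma turns an unbalanced linear dependence into an admissible triple.

**Lemma 4.** Let $c\le1/2$ and $\|f\|_{\mathcal F}\le1$. Let $Z\subset\mathcal F$ be a nonempty finite set of zeros of $f$. Suppose $x,y\in\mathcal F$, $f(y)\ne0$, and
$$x=\pm\frac yk+\sum_{z\in Z}\lambda_zz,\qquad\sum_z|\lambda_z|\le L,\qquad k,L\ge1.$$
Put $\bar c=\min\{c,1/(8L^2)\}$. If $\epsilon\le2\bar c|f(y)|/k^2$, then $\omega_{\mathcal F}(c,\epsilon)\ge k\epsilon/(2c)$.

*Proof.* Let $q=2\bar c/k^2\le1/4$ and fix $z_0\in Z$. Let $\rho$ put mass $q$ on $y$ and mass $|\lambda_z|/(4L)$ on each $z\in Z$. Add the remaining mass, which is at least $1/2$, to $z_0$. Put $p=(\bar c/c)\delta_x+(1-\bar c/c)\delta_{z_0}$.

For every linear $g$, Cauchy–Schwarz gives
$$g(x)^2\le\Big(\frac1{k^2q}+4L^2\Big)\Big(q\,g(y)^2+\sum_z\frac{|\lambda_z|}{4L}g(z)^2\Big).$$
The first factor is at most $1/\bar c$. Hence
$$c\,\mathbb E_pg^2\le\bar c\,g(x)^2+g(z_0)^2/2\le\mathbb E_\rho g^2,$$
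which says that $c\Sigma_p\preceq\Sigma_\rho$.

Let $f'=\pm\epsilon f/(q|f(y)|)$, with the sign chosen so that $f'(x)>0$. Then $\|f'\|_{\mathcal F}\le1$, $\mathbb E_\rho|f'|=\epsilon$, and
$$\mathbb E_pf'=\frac{\bar c}{c}\cdot\frac{\epsilon}{qk}=\frac{k\epsilon}{2c}.\qquad∎$$

We can now prove the three parts of Theorem 3.

**Part (a).** Let $(p,\rho,f)$ be admissible. Then $(\mathbb E_pf)^2\le\mathbb E_\rho f^2/c\le t$.

For the linear bound, Lemma 3 lets us assume that $\mathcal F$ is finite. Decompose $f=\sum_jg_j$ by Lemma 2. Applying coverage to each summand gives
$$\mathbb E_pg_j^2\le\|g_j\|_{\mathcal F}\,\mathbb E_\rho|g_j|/c.\tag{5}$$
By (1), $|g_j(x)|\le\kappa\,g_j(x)^2/\|g_j\|_{\mathcal F}$ for every $x\in\mathcal F$. Therefore
$$\mathbb E_p|f|=\sum_j\mathbb E_p|g_j|\le\frac\kappa c\sum_j\mathbb E_\rho|g_j|=\frac\kappa c\,\mathbb E_\rho|f|\le\kappa t.$$
This part does not use $c\le1/2$.

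**Part (b).** Let $k=\kappa_X$. Choose $y\in\mathcal F$ and $x\in X$ attaining it, so that
$$y=\pm kx+\sum_{z\in X\setminus\{x\}}y_zz,\qquad|y_z|\le k.$$
Let $f$ be the $x$-coordinate function divided by $k$. Then $\|f\|_{\mathcal F}=|f(y)|=1$. Solve for $x$ and apply Lemma 4 with $Z=X\setminus\{x\}$ and $L=d$.

**Part (c).** Decompose an admissible $f$ as above, noting that $\|g_j\|_{\mathcal F}\le1$. Suppose $g_j(x)\ne0$, and put $k=\|g_j\|_{\mathcal F}/|g_j(x)|\in\mathcal R$.

- If $1/k\le kt$, then $|g_j(x)|\le1/k\le\psi(t)$.
- Otherwise $k\le\psi(t)/t$, and $|g_j(x)|=k\,g_j(x)^2/\|g_j\|_{\mathcal F}$.

By (5), $\mathbb E_p|g_j|\le\psi(t)(1+\mathbb E_\rho|g_j|/\epsilon)$. Summing over at most $d$ terms gives the upper bound.

For the lower bound, take $k\in\mathcal R$. There are an elementary $g$ and $x,y\in\mathcal F$ with $\|g\|_{\mathcal F}=|g(y)|=1$ and $|g(x)|=1/k$. One of $x\pm y/k$ lies in the kernel of $g$, so it is a combination of zeros of $g$ in $\mathcal F$.

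Since $\mathcal R$ is finite, a single $L\ge1$ bounds the absolute coefficient sums for all $k$. Put $c_{\mathcal F}=1/(8L^2)$. For $c\le c_{\mathcal F}$, Lemma 4 gives $\omega_{\mathcal F}\ge kt/2$ when $t\le2/k^2$. For larger $t$, monotonicity gives $\omega_{\mathcal F}\ge1/k$. Maximizing over $k$ completes the proof. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 1

The minimizers of $J(v)=\sum_\tau(x_\tau^\top v)^2-2x^\top v$ are exactly the solutions of $Gv=x$. Let $f$ be the linear function given by $G^\dagger x$, so that $f(x)=\ell:=x^\top G^\dagger x$.

Decompose $f=\sum_jg_j$ by Lemma 2, and let $f'$ be the sum of the terms with $g_j(x)\ne0$. Then $f'(x)=\ell$ and $|f'|\le|f|$ on $\mathcal F$. Thus $f'$ also minimizes $J$. By (1),
$$\|f'\|_{\mathcal F}\le\sum_{j:g_j(x)\ne0}\|g_j\|_{\mathcal F}\le\kappa\sum_j|g_j(x)|=\kappa\ell.\qquad∎$$

### B.2 Proof of Theorem 4

We suppress $h$ where possible. Let $\widetilde b(V)$ be the sum of $x(r+V(s'))$ over the clean tuples, and let $w^*$ be the vector representing $\mathbb B_hV$.

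**Step 1: Corruption and rounding.** The rounding error in $G$ has operator norm at most $1/(2d)$, so $\widehat G\succeq0$. The absolute entries of $\widehat G-G$ sum to at most $1$, and the rounding error in $\widehat b$ has $\ell_1$ norm at most $1/2$. Corruption removes and adds at most $2\epsilon K$ terms in total. Since $\|v\|_\infty\le\|v\|_{\mathcal F}$, for all $v,w$ we have
$$|v^\top(\widehat G-\widetilde G)w|\le n\|v\|_{\mathcal F}\|w\|_{\mathcal F},\qquad|v^\top(\widehat b-\widetilde b)|\le nH\|v\|_{\mathcal F}.\tag{6}$$
In particular, $\big|\|v\|_{\widehat G}-\|v\|_{\widetilde G}\big|\le\sqrt n\|v\|_{\mathcal F}$.

**Step 2: Concentration.** Each of $\underline V_{h+1}$ and $\overline V_{h+1}$ is determined by a rounded pair $(\widehat G,\widehat b)$. Both therefore lie in a data-independent class of at most $2(8Kd^2+1)^{d^2}(4KHd+1)^d$ functions with values in $[0,H-h]$.

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $x_\tau$ be predictable with Gram matrix $\widetilde G$, let $\zeta_\tau$ be conditionally $R$-sub-Gaussian, and let $\lambda>0$. Then, with probability at least $1-\delta'$,
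$$\Big\|\sum_\tau x_\tau\zeta_\tau\Big\|^2_{(\widetilde G+\lambda I)^{-1}}\le R^2\big(\log\det(I+\widetilde G/\lambda)+2\log(1/\delta')\big).$$
For a fixed $V$, compliance lets us take $R=H/2$. With $\lambda=1/d$, the log determinant is at most $d\log(1+4dK)$. Take a union bound over $h$ and the class. With probability at least $1-\delta$, for all $h$, all $V$ in the class and all $v$,
$$|v^\top(\widetilde b-\widetilde Gw^*)|\le H\beta\big(\|v\|_{\widetilde G}+\|v\|_{\mathcal F}\big).\tag{7}$$

**Step 3: Validity and width.** By (6), (7), $\|w^*\|_{\mathcal F}\le H$ and $1\le\beta\le\sqrt n$,
$$|v^\top(\widehat b-\widehat Gw^*)|\le H\beta\|v\|_{\widehat G}+4nH\|v\|_{\mathcal F}.$$
The right side is the support function of the convex set in (2). Hence $w^*\in W_h(V)$.

Let $w\in W_h(V)$ and $\xi=w-w^*$, so that $\|\xi\|_{\mathcal F}\le H$. Subtracting the constraints for $w$ and $w^*$ and applying (6) gives
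$$|v^\top\widetilde G\xi|\le2H\beta\|v\|_{\widetilde G}+11nH\|v\|_{\mathcal F}\qquad\text{for all }v.\tag{8}$$

Let $x\in\mathcal F$ lie in the range of $\widetilde G$, and put $\ell(x)=x^\top\widetilde G^\dagger x$. If $\kappa<\infty$, take the vector $v$ of Lemma 1. It satisfies $\|v\|^2_{\widetilde G}=\ell(x)$, so (8) yields
$$|x^\top\xi|\le2H\beta\sqrt{\ell(x)}+11H\kappa n\,\ell(x).\tag{9}$$
For any $\mathcal F$, taking $v=\xi$ in (8) gives $\|\xi\|_{\widetilde G}\le2H\beta+H\sqrt{11n}$. By Cauchy–Schwarz,
$$|x^\top\xi|\le2H\beta\sqrt{\ell(x)}+4H\sqrt{n\,\ell(x)}.\tag{10}$$

**Step 4: The gap.** Put $\iota_h=\mathbb B_h\underline V_{h+1}-\underline Q_h$. Step 3 shows that $\iota_h\ge0$ everywhere. Backward induction then gives $\underline V_h\le\inf_\nu V_h^{\widehat\pi,\nu}$.

Let $\nu'_h$ be an optimal min strategy for $\underline Q_h$. Then $\underline V_h(s)\ge\mathbb E_{\pi_h^*,\nu'_h}\underline Q_h(s,\cdot,\cdot)$. Telescoping yields
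$$V_1^*(s)-\inf_\nu V_1^{\widehat\pi,\nu}(s)\le V_1^{\pi^*,\nu'}(s)-\underline V_1(s)\le\sum_h\mathbb E_{\pi^*,\nu'}[\iota_h].$$
By Assumption 2, under $(\pi^*,\nu')$ the feature $\phi_h$ lies in the range of $\widetilde G_h$ almost surely, and $\mathbb E\,\ell(\phi_h)\le d/(c_1K)$. Put $T=nd/(c_1K)$. Inequalities (9) and (10), together with Jensen's inequality, give
$$\mathbb E_{\pi^*,\nu'}[\iota_h]\le2H\beta\sqrt{\frac d{c_1K}}+11H\min\{\kappa T,\sqrt T\}.$$
The symmetric argument with $\overline Q$ bounds $\sup_\pi V_1^{\pi,\widehat\nu}(s)-V_1^*(s)$.

Finally, $T\mapsto\min\{\kappa T,\sqrt T\}$ is concave and vanishes at zero, so it is subadditive. Split
$$T=\frac{2d\epsilon}{c_1}+\frac{(1+\beta^2)d}{c_1K},$$
and use the square-root bound on the second term. Summing over $h$ proves the theorem. ∎

## C Proofs of Section 6

### C.1 Proof of Proposition 1

(a) The rate follows from Corollary 1. Theorem 1.1 of Dadush et al. (2025) states that a real matrix with $d\ge4$ rows and pairwise non-collinear columns has at most $\pi d^4\kappa$ columns. Distinct features are non-collinear, so $\kappa\ge|\mathcal F|/(\pi d^4)$.

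(b) Put $\bar c=\min\{c_1,1/(8d^2)\}$. By Lemma 3 there are bases with $\kappa_X\to\infty$. At $\epsilon=2\bar c/\kappa_X^2$, Theorem 3(b) gives $\omega_{\mathcal F}\ge\sqrt{2\bar c\epsilon}/(2c_1)$. Apply Theorem 1(a).

(c) Take distinct points $z,x'$ in the connected set, and extend them to a basis $X\subset\mathcal F$. The $x'$-coordinate takes every value $\lambda\in(0,1]$ on that set. Replace $x'$ by a point with coordinate $\lambda$ to obtain a basis $X_\lambda$. The change-of-basis formula gives
$$1/\lambda\le\kappa_{X_\lambda}\le2\kappa_X^2/\lambda.$$
For small $\epsilon$, choose $\lambda=2\kappa_X^2\sqrt{\epsilon/(2\bar c)}$. Theorem 3(b) applies to $X_\lambda$ and gives $\omega_{\mathcal F}\ge\epsilon/(2c_1\lambda)=\Omega(\sqrt\epsilon)$. Theorems 1, 2 and 3(a) complete the proof. ∎

### C.2 Proof of Proposition 2

Let $z=(1,0)$, $x=(1-1/k,1/k)$ and $y=(0,1)$, and let $f$ be the second coordinate. The construction in Lemma 4, with $L=2$, shows that $(p,\rho,f)$ is admissible for
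$$p=\delta_x,\qquad\rho=\epsilon\delta_y+(1-\epsilon)\delta_z.$$
Here $f(z)=0$ and $\mathbb E_pf=1/k=4\sqrt\epsilon$.

Use this triple in the proof of Theorem 1(a). Then $|Y|=2$ and every mass of $\rho'$ is at least $\epsilon/3$, so (4) holds. The rounding in Step 1 gives $\Delta\ge1/(32k)$. With probability at least $3/8$, the gap is therefore at least $H\Delta/8\ge H\sqrt\epsilon/64$. ∎

### C.3 Proof of Proposition 3

(a) The vectors are columns of the incidence matrix of a bipartite graph, which is totally unimodular. Thus $\kappa=1$, and Theorems 2 and 3(a) apply.

(b) Write $[i,j,l]=(e_i,e_j,e_l)$ and $t=\epsilon/c_1$. Let $k=2^{J-1}$ be the largest power of two not exceeding $t^{-1/2}$. Then $1\le J\le M$.

Put $a_i=2^{i-J-1}$ for $1\le i\le J$, and $a_i=0$ otherwise. The linear function $f[i,j,l]=a_i+a_j-a_l$ satisfies $\|f\|_{\mathcal F}\le1$. For $1\le i<J$,
$$2[i,0,0]=[i{+}1,0,0]+[0,0,0]+[i,i,i{+}1]-[i{+}1,0,i{+}1]+[i,0,i]-[0,i,i].$$
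The last five vectors are zeros of $f$. Iterating expresses $[1,0,0]$ as $[J,0,0]/k$ plus a combination of zeros whose absolute coefficients sum to at most $5$.

Now $f[J,0,0]=1/2$ and $\epsilon\le c_1/k^2$. Lemma 4 with $L=5$ gives $\omega_{\mathcal F}(c_1,\epsilon)\ge kt/2\ge\sqrt t/4$. Apply Theorem 1(a). ∎
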